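# A short proof of convergence and complexity for a derivative-free trust-region algorithm in composite nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Grapiglia, Yuan and Yuan proved global convergence and worst-case complexity bounds for a derivative-free trust-region algorithm that minimizes $\Phi(x)=f(x)+h(c(x))$. We derive these results from three short lemmas. The assumptions are theirs: $f$ and $c$ have Lipschitz derivatives, $h$ is convex and Lipschitz, fully linear models are available, the model Hessians are bounded, and $\Phi$ is bounded below on the iterates. The main step is to sum the squares of the radii with which the iterations begin. This one sum controls both the outer iterations and the inner criticality loop. The resulting complexity bounds allow any criticality threshold, and the evaluation bound has no logarithmic factor.

**Keywords** Nonsmooth optimization · Trust-region methods · Derivative-free optimization · Global convergence · Worst-case complexity

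**Mathematics Subject Classification** 90C30 · 90C56 · 68Q25

## 1 Introduction

This note concerns the problem

$$\min_{x\in\mathbb R^n}\ \Phi(x)\equiv f(x)+h(c(x)).\tag{1}$$

Here $h:\mathbb R^r\to\mathbb R$ is a known convex function, while $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^r$ are smooth functions whose derivatives cannot be evaluated. Finite minimax problems, $L_1$ fitting and exact penalty problems all have this form.

Grapiglia et al. (2016) extended the derivative-free trust-region method of Conn et al. (2009) to (1). Under the Lipschitz, convexity and boundedness assumptions A1–A5 recalled below, they showed that a criticality measure tends to zero along a subsequence (their Theorem 2). For the version whose models are fully linear at every iteration, they also bounded the work needed to bring this measure below $\epsilon$. The bounds are $O(\epsilon^{-2})$ iterations (their Theorem 3) and $O(K|\log\epsilon|\,\epsilon^{-2})$ evaluations (their Corollary 1), where $K$ is the cost of a fully linear model. The analysis has fifteen lemmas, eight of them proved by reference to other papers.

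Later analyses of related methods fall into two groups. Those in the first group, like the original, bound the radius from below, count the successful iterations, and then count the others. This gives $O(\epsilon^{-2})$ evaluations for a similar method for (1) (Garmanjani et al. 2016), for a variant with $c(x)=x$ (Liu et al. 2024), and for a finite-difference method (Davar and Grapiglia 2025). The shortest such argument that we know is in Sect. 2 of Chaudhry and Scheinberg (2025). It uses five lemmas and an assumed Cauchy decrease, and it treats a method for smooth problems that has no criticality loop.

Analyses in the second group show that the squared radii have a finite sum. Gratton et al. (2015, 2018) did this for direct search and for smooth trust-region methods with probabilistic models, again without a criticality loop. The potential function of Blanchet et al. (2019) expresses the same idea; see also Rieussec and Bastin (2026).

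We borrow the summation from Gratton et al. (2018), which is the closest precedent for our proof. Our contribution is to apply it to the radius $R_k$ that iteration $k$ has *before* its criticality loop. The loop can then be ignored in the summation, and the radii tried inside it form a geometric sequence starting at $R_k$. Two facts drive the analysis:

- the sum $\sum_k R_k^2$ is finite;
- whenever $R_{k+1}<R_k$, the criticality measure at $x_k$ is $O(R_{k+1})$.

Under A1–A5, all three results of Grapiglia et al. (2016) follow in a few lines each. Convergence needs no separate chain of lemmas, and successful and unsuccessful iterations need no separate counts. No result from another paper is used in the proofs.

Section 2 fixes the notation and Sect. 3 recalls the algorithm. Convergence is proved in Sect. 4 and the complexity bounds in Sect. 5.

## 2 Preliminaries

Fix norms on $\mathbb R^n$ and $\mathbb R^r$. Gradients are measured in the dual norm and Jacobians in the induced norm. Let

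$$l(x,s)\equiv f(x)+\nabla f(x)^{\mathrm T}s+h(c(x)+J_c(x)s),\qquad \psi(x)\equiv\Phi(x)-\min_{\|s\|\le1}l(x,s).$$

The function $\psi\geq 0$ is the criticality measure of Yuan (1985) and Cartis et al. (2011). A point $x$ is *critical* if $s=0$ minimizes the convex function $l(x,\cdot)$, or equivalently if $\psi(x)=0$. It is *$\epsilon$-critical* if $\psi(x)\le\epsilon$.

Given a starting point $x_0$ and a maximal radius $\bar\Delta>0$, let $\mathcal L=\{x:\Phi(x)\le\Phi(x_0)\}$. The assumptions on the problem are as follows.

**A1** $f$ and $c$ are of class $C^1$.

**A2** On the set of points within distance $\bar\Delta$ of $\mathcal L$, the maps $\nabla f$ and $J_c$ are Lipschitz with constants $L_f$ and $L_c$.

**A3** $h$ is convex and $L_h$-Lipschitz.

With $L=L_f+L_hL_c$, Taylor's formula for $f$ and $c$ gives

$$\Phi(x+s)\le l(x,s)+\tfrac L2\|s\|^2\qquad(x\in\mathcal L,\ \|s\|\le\bar\Delta).\tag{2}$$

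Models of $f$ and $c$ enter the analysis only through their derivatives at the current point, so we identify a model with these derivatives.

**Definition 1** A *model* at $x$ is a pair $(g,A)\in\mathbb R^n\times\mathbb R^{r\times n}$. It defines

$$\tilde l(s)\equiv f(x)+g^{\mathrm T}s+h(c(x)+As),\qquad \eta\equiv\Phi(x)-\min_{\|s\|\le1}\tilde l(s).$$

For fixed constants $\kappa_{jf},\kappa_{jc}>0$, the model is *$\Delta$-accurate* if

$$\|g-\nabla f(x)\|\le\kappa_{jf}\Delta\quad\text{and}\quad\|A-J_c(x)\|\le\kappa_{jc}\Delta .$$

A $\Delta$-accurate model is also accurate for every larger radius. With $\kappa=\kappa_{jf}+L_h\kappa_{jc}$, it satisfies

$$|\tilde l(s)-l(x,s)|\le\kappa\Delta\|s\|\quad\text{for all }s,\tag{3}$$

by A3. Minimizing over the unit ball gives

$$\psi(x)\le\eta+\kappa\Delta.\tag{4}$$

*Remark 1* A fully linear class of models (Definition 2 in Grapiglia et al. 2016) comes, by definition, with a *model-improvement algorithm*. Given $x\in\mathcal L$ and $\Delta\in(0,\bar\Delta]$, this algorithm either certifies the current model as fully linear for the radius $\Delta$ or produces a certified one, in a uniformly bounded number of steps. Certified models are $\Delta$-accurate, and we use no other property of them.

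## 3 Algorithm

The following is Algorithm 1 of Grapiglia et al. (2016), with its steps regrouped. Our $R_k$, $\eta_k$ and $\psi$ are their $\Delta_k^*$, $\eta_1(x_k)$ and $\psi_1$.

**Algorithm 1**

**Step 0** Take $x_0$, a model at $x_0$, a radius $R_0\in(0,\bar\Delta]$ and parameters
$$\alpha_1,\alpha_2,\omega\in(0,1),\quad \alpha_0\in[0,\alpha_1],\quad 0<\gamma_1\le\gamma_0<1<\gamma_2,\quad \mu>\beta>0,\quad \epsilon_c\in(0,+\infty].$$
Set $k=0$.

**Step 1** If the current model has $\eta>\epsilon_c$, put $\Delta_k=R_k$ and skip Step 2.

**Step 2** If the model is certified for $R_k$ and $R_k\le\mu\eta$, put $\Delta_k=R_k$. If not, obtain a new model and a radius $\tilde\Delta_k$ from Algorithm 2, and with the new value of $\eta$ put
$$\Delta_k=\min\{\max\{\tilde\Delta_k,\beta\eta\},R_k\}.\tag{5}$$

**Step 3** Let $\tilde l_k$ and $\eta_k$ be those of the model now in hand. Choose a symmetric matrix $H_k$ and let $m_k(d)=\tilde l_k(d)+\frac12d^{\mathrm T}H_kd$, so that $m_k(0)=\Phi(x_k)$. Find $d_k$ with $\|d_k\|\le\Delta_k$ and
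$$P_k\equiv m_k(0)-m_k(d_k)\ \ge\ \alpha_2\max_{\|d\|\le\Delta_k}\,[m_k(0)-m_k(d)].\tag{6}$$

**Step 4** Let $\rho_k=[\Phi(x_k)-\Phi(x_k+d_k)]/P_k$. If $\rho_k\ge\alpha_1$, the iteration is *successful*. If $\rho_k<\alpha_1$, call the model-improvement algorithm for the radius $\Delta_k$. The iteration is *contracting* if the model of Step 3 is certified. Otherwise it is *model-improving*, and at least one improvement step is made.

**Step 5** If the iteration is successful, or is contracting with $\rho_k\ge\alpha_0$, put $x_{k+1}=x_k+d_k$ and update the model with this point. In all other cases put $x_{k+1}=x_k$. Choose
$$R_{k+1}\in\begin{cases}[\Delta_k,\min\{\gamma_2\Delta_k,\bar\Delta\}]&\text{(successful)},\\ [\gamma_1\Delta_k,\gamma_0\Delta_k]&\text{(contracting)},\\ \{\Delta_k\}&\text{(model-improving)}.\end{cases}\tag{7}$$
Increase $k$ by one and return to Step 1.

**Algorithm 2** (Criticality loop) For $\Delta=R_k,\omega R_k,\omega^2R_k,\dots$ in turn, make one *pass*: produce a model certified for $\Delta$ and compute its $\eta$. If $\Delta\le\mu\eta$, return this model and $\tilde\Delta_k=\Delta$. Otherwise the pass is *rejected*.

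We record what these rules give directly. By (4), a pass rejected at radius $\Delta$ shows that

$$\psi(x_k)\le(\kappa+\mu^{-1})\Delta.\tag{8}$$

Since $\beta<\mu$, rule (5) gives $\tilde\Delta_k\le\Delta_k\le\mu\eta_k$. So, whichever branch of Step 2 is taken,

$$\text{after Step 2, the model is }\Delta_k\text{-accurate and }\Delta_k\le\mu\eta_k.\tag{9}$$

If Step 2 is skipped, then $\eta_k>\epsilon_c$. Hence every iteration that reaches Step 3 has

$$0<\Delta_k\le R_k\le\bar\Delta\quad\text{and}\quad\Delta_k\le\bar\mu\,\eta_k,\qquad\text{where }\bar\mu\equiv\max\{\mu,\bar\Delta/\epsilon_c\}.\tag{10}$$

*Remark 2* As in Remark 5 of Grapiglia et al. (2016), a model leaving Step 2 counts as certified for $\Delta_k$. A model-improving iteration has therefore skipped Step 2, and it keeps $x_{k+1}=x_k$ and $R_{k+1}=R_k$. Consecutive iterations of this kind advance the model-improvement algorithm on the same ball. By Remark 1, there is a constant $N$ such that at most $N$ of them occur in a row. If $\epsilon_c=+\infty$, we take $N=0$.

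*Remark 3* Rule (7) covers both update rules of Grapiglia et al. (2016). Their rule (28) is the case $\gamma_0=\gamma_1$. Their rule (48), which they use with $\epsilon_c=+\infty$, multiplies $\Delta_k$ by $\gamma_1$ or $\gamma_0$ when $\rho_k<\alpha_1$.

## 4 Global convergence analysis

The remaining two assumptions concern the run of the algorithm.

**A4** There is $\kappa_H>0$ with $|d^{\mathrm T}H_kd|\le\kappa_H\|d\|^2$ for all $k$ and $d$.

**A5** There is $\Phi_{\rm low}\in\mathbb R$ with $\Phi(x_k)\ge\Phi_{\rm low}$ for all $k$.

We begin with the usual convexity estimate for the predicted decrease (compare Lemma 2.1 in Cartis et al. 2011).

**Lemma 1** *Assume* A3 *and* A4*. Every iteration that reaches Step* 3 *satisfies*

$$P_k\ge\alpha_2\,t\left(\eta_k-\tfrac12\kappa_Ht\right)\quad\text{for }0\le t\le\min\{1,\Delta_k\}.\tag{11}$$

*In particular, $P_k\ge a\Delta_k^2$, where $a=\alpha_2/(2\bar\mu\nu)$ and $\nu=\max\{1,\bar\Delta,\bar\mu\kappa_H\}$.*

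*Proof* Let $s$ minimize $\tilde l_k$ on the unit ball. Then $\|ts\|\le\Delta_k$, and convexity of $\tilde l_k$ gives
$$m_k(ts)\le m_k(0)-t\eta_k+\tfrac12\kappa_Ht^2.$$
Thus (6) implies (11). For $t=\Delta_k/\nu$, we have $\kappa_Ht\le\Delta_k/\bar\mu\le\eta_k$ by (10), so $P_k\ge\alpha_2t\eta_k/2\ge a\Delta_k^2$. □

Since $P_k>0$ and accepted steps have $\rho_k\ge0$, the values $\Phi(x_k)$ never increase. All iterates therefore lie in $\mathcal L$.

The second lemma adapts the summation of Gratton et al. (2018). All it uses about the outcome of the criticality loop is (10).

**Lemma 2** *Assume* A1–A5*. If iterations $0,\dots,T-1$ have been completed, then*

$$\sum_{k=0}^{T}R_k^2\le B\equiv\frac{N+1}{1-\gamma_0^2}\left(R_0^2+b\,[\Phi(x_0)-\Phi_{\rm low}]\right),\qquad\text{where } b=\frac{\gamma_2^2}{\alpha_1a}.\tag{12}$$

*Proof* A contracting iteration has $R_{k+1}\le\gamma_0R_k$. A successful one has $R_{k+1}\le\gamma_2\Delta_k$ and, by Lemma 1, $\Phi(x_k)-\Phi(x_{k+1})\ge\alpha_1a\Delta_k^2$. In both cases,

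$$R_{k+1}^2\le\gamma_0^2R_k^2+b\,[\Phi(x_k)-\Phi(x_{k+1})].\tag{13}$$

Delete from the list $R_0,\dots,R_T$ each $R_k$ for which $k<T$ is model-improving, and let $\Sigma$ be the sum of the squares of the remaining terms. Each deleted term equals its successor. So the shortened list starts with the value $R_0$, and its consecutive terms are related by (13). Summing these inequalities gives

$$\Sigma-R_0^2\le\gamma_0^2\,\Sigma+b\,[\Phi(x_0)-\Phi_{\rm low}].$$

Each remaining term stands for at most $N+1$ equal terms of the original list, and (12) follows. □

The third lemma is the familiar fact that small radii lead to success, read in the opposite direction, as is customary in direct search (Kolda et al. 2003). Put

$$\kappa_m=\kappa+\frac{L+\kappa_H}2,\quad \lambda=\max\{1,\bar\Delta\},\quad C=\max\left\{\frac1\beta,\frac{2\lambda\kappa_m}{\alpha_2(1-\alpha_1)}\right\},\quad M=\frac{C+\kappa}{\gamma_1}.$$

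**Lemma 3** *Assume* A1–A4*. If $R_{k+1}<R_k$, then $\max\{\eta_k,\psi(x_k)\}\le MR_{k+1}$.*

*Proof* By (4) and $R_{k+1}\ge\gamma_1\Delta_k$, it suffices to show that the model of Step 3 is $\Delta_k$-accurate and that $\eta_k\le C\Delta_k$.

If $\Delta_k<R_k$, then (5) was applied and $\Delta_k\ge\beta\eta_k$. Accuracy holds by (9).

Otherwise $R_{k+1}<\Delta_k$, so the iteration is contracting. The model is then certified and $\rho_k<\alpha_1$. By (2), (3) and A4,

$$(1-\alpha_1)P_k\le(1-\rho_k)P_k=\Phi(x_k+d_k)-m_k(d_k)\le\kappa_m\Delta_k^2 .$$

Now use (11) with $t=\Delta_k/\lambda$. Since $\kappa_H/2\le\kappa_m$, we obtain

$$\eta_k\le\frac{\kappa_Ht}{2}+\frac{P_k}{\alpha_2t}\le\left(\frac{\kappa_H}2+\frac{\lambda\kappa_m}{\alpha_2(1-\alpha_1)}\right)\Delta_k\le C\Delta_k.\qquad\square$$

Theorem 2 of Grapiglia et al. (2016) follows at once.

**Theorem 1** *Assume* A1–A5*. Either Algorithm* 2 *runs forever at some iterate, and that iterate is critical, or Algorithm* 1 *generates an infinite sequence with*

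$$\liminf_{k\to\infty}\ \max\{\eta_k,\psi(x_k)\}=0.$$

*Proof* In the first case, let $\Delta\to0$ in (8). In the second, the positive numbers $R_k$ tend to zero by Lemma 2, so $R_{k+1}<R_k$ for infinitely many $k$. Apply Lemma 3 at these indices. □

## 5 Worst-case complexity analysis

No further lemma is needed. For $\epsilon>0$, let

$$\delta(\epsilon)\equiv\min\{R_0,\epsilon/M\}.$$

If $\epsilon\le1$, then $\delta(\epsilon)^{-2}\le\max\{R_0^{-2},M^2\}\,\epsilon^{-2}$.

**Theorem 2** *Assume* A1–A5 *and let $\epsilon>0$. If iterations $k=0,\dots,T-1$ have been completed, each with $\max\{\eta_k,\psi(x_k)\}>\epsilon$, then $R_0,\dots,R_T\ge\delta(\epsilon)$ and*

$$T+1\le B\,\delta(\epsilon)^{-2}.$$

*Proof* By Lemma 3, these iterations can lower the radius only to a value above $\epsilon/M$. Hence each of the $T+1$ terms of the sum in (12) is at least $\delta(\epsilon)^2$. □

The iteration bound in Theorem 3 of Grapiglia et al. (2016) is a special case.

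**Corollary 1** *Assume* A1–A5 *and $\epsilon_c=+\infty$. Let $\epsilon\in(0,1]$ and $\epsilon_s=\epsilon/(1+\kappa\mu)$. Let $T$ be the first iteration at which $\eta_T\le\epsilon_s$ or Algorithm* 2 *runs forever. Then*

$$T<B\,\delta(\epsilon_s)^{-2}=O(\epsilon^{-2})\quad\text{and}\quad\psi(x_T)\le\epsilon.$$

*Proof* Theorem 2, applied with $\epsilon_s$, shows that $T$ exists and bounds it. If Algorithm 2 runs forever, then $\psi(x_T)=0$. Otherwise (4) and (9) give $\psi(x_T)\le(1+\kappa\mu)\eta_T\le\epsilon$. □

The sum (12) also bounds the total number of passes of Algorithm 2. Below, an evaluation means computing $f$ and $c$ at one point.

**Corollary 2** *Assume* A1–A5*, and let each call of the model-improvement algorithm cost at most $K$ evaluations. For any $\epsilon_c\in(0,+\infty]$ and $\epsilon>0$, Algorithm* 1 *reaches an $\epsilon$-critical iterate using at most*

$$\left(1+3K+\frac K{1-\omega^2}\right)B\,\delta(\epsilon)^{-2}\tag{14}$$

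*evaluations after Step* 0*.*

*Proof* By Theorem 1 there is a first $T$ with $\psi(x_T)\le\epsilon$, and $T<B\delta(\epsilon)^{-2}$ by Theorem 2. Apart from its rejected passes, an iteration evaluates one trial point and makes at most three calls: the check in Step 2, the last pass, and the call in Step 4.

Since $M\ge\kappa+\mu^{-1}$, inequality (8) shows that every pass rejected before iteration $T$ has radius above $\epsilon/M\ge\delta(\epsilon)$. The squares of these radii add up to at most

$$\sum_{k=0}^{T}\ \sum_{i\ge0}(\omega^iR_k)^2\le\frac B{1-\omega^2}.$$

So there are at most $B\delta(\epsilon)^{-2}/(1-\omega^2)$ rejected passes, each costing at most $K$ evaluations. □

For $\epsilon_c=+\infty$, $K\geq1$ and $\epsilon\le1$, the bound (14) is $O(K\epsilon^{-2})$. This is Corollary 1 of Grapiglia et al. (2016) without its logarithmic factor, which came from bounding each run of Algorithm 2 on its own.

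*Remark 4* The same order of work suffices to recognize an $\epsilon$-critical point when $\kappa$ is known. Take $\epsilon_c=+\infty$, and stop when $\eta_k\le\epsilon_s$ or when a pass is rejected at a radius $\Delta\le\epsilon/(\kappa+\mu^{-1})$. By (4), (8) and (9), either test implies $\psi(x_k)\le\epsilon$. Until then, Theorem 2 applies with $\epsilon_s$ and every rejected pass has radius above $\delta(\epsilon_s)$. The count above therefore gives (14) with $\epsilon_s$ in place of $\epsilon$.

*Remark 5* The constant in Corollary 1 grows faster with $\kappa_H$ than the one in Theorem 3 of Grapiglia et al. (2016). Constants of their form can be recovered by appending their count to Theorem 2. In the setting of Corollary 1, let
$$\tau=\min\{1,\ R_0,\ 1/(M(1+\kappa\mu))\}.$$
For $k<T$, Step 2 and Theorem 2 give $\Delta_k\ge\min\{R_k,\beta\eta_k\}\ge\tau\epsilon$. Also $\kappa_H\tau\epsilon\le\epsilon_s<\eta_k$, because $M\ge\kappa_H$. Thus (11) with $t=\tau\epsilon$ yields $P_k\ge\alpha_2\tau\epsilon\,\epsilon_s/2$. If $S$ of these $T$ iterations are successful, then (7) gives $\tau\epsilon\le R_T\le R_0\gamma_2^{S}\gamma_0^{T-S}$. Hence

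$$S\le\frac{2(1+\kappa\mu)[\Phi(x_0)-\Phi_{\rm low}]}{\alpha_1\alpha_2\tau}\,\epsilon^{-2},\qquad T\le\left(1+\frac{\log\gamma_2}{\log(1/\gamma_0)}\right)S+\frac{\log(R_0/(\tau\epsilon))}{\log(1/\gamma_0)}.$$

We close by comparing (14) with the bounds known for related methods. When $\epsilon_c=+\infty$, the constant $B$ does not involve $\kappa$, and $M=O(1+\kappa)$. If $K=O(n)$ and $\kappa=O(\sqrt n)$, with the other constants fixed, then (14) is $O(n^2\epsilon^{-2})$. This is the order that Garmanjani et al. (2016) obtained for their method. Davar and Grapiglia (2025) reach $O(n\epsilon^{-2})$ on $L_1$ and minimax problems with a different algorithm. Thus the order $\epsilon^{-2}$ is not new for problem (1). Corollary 2 shows that the original algorithm attains it without modification.

## 6 Conclusions

Under A1–A5, the convergence and complexity results of Grapiglia et al. (2016) follow from two properties of the radii with which the iterations begin. Their squares have a finite sum, and each decrease bounds the criticality measure by a multiple of the new radius. The same sum pays for every pass of the criticality loop. This removes the logarithm from the evaluation bound, and the argument does not require fully linear models at every iteration.
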